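# Convergence of the Fletcher–Reeves method characterizes Hilbert space among reflexive strictly convex Banach spaces of dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein (Nonlinear Anal. 63 (2005) e2621–e2628) proved that conjugate gradient methods built on the metric gradient converge for functionals with a bounded, uniformly positive second differential, provided that the search directions are bounded by a multiple of the gradients. This leaves the Fletcher–Reeves algorithm uncovered. We determine when the proviso can be dropped. Let $X$ be uniformly convex and isomorphic to a Hilbert space, for instance finite dimensional and strictly convex. The Fletcher–Reeves algorithm with exact line search converges for every strongly convex functional with Lipschitz differential if and only if $X$ is a Hilbert space or $\dim X\le2$. Otherwise it fails from an open set of starting points, for a functional which is $C^\infty$ when $\dim X<\infty$. For convex functionals that are bounded below and have Lipschitz differential, with convergence understood as $\liminf\|dF(x_k)\|=0$, the same alternative holds in every reflexive strictly convex space. We also extend Stein's theorem to a larger class of algorithms and to convex functionals whose differential is uniformly continuous on a bounded level set.

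*Keywords:* Conjugate gradient methods; Metric gradient; Fletcher–Reeves algorithm; Characterizations of Hilbert space

## 1. Introduction

Between 1964 and 1969, Fletcher and Reeves [4], Daniel [2], and Polak and Ribière [12] proposed conjugate gradient algorithms for nonquadratic functions. In 1970, Zoutendijk [18] proved global convergence of the Fletcher–Reeves algorithm with exact line search, by an argument that rests on the Pythagorean theorem. Powell [13] showed in 1977 that this algorithm can be very slow. Al-Baali [1] and Gilbert and Nocedal [5] later treated inexact searches, and in 2023 Das Gupta et al. [3] obtained worst-case rates. All of this work uses an inner product.

In 2005, Stein [16] carried the three algorithms over to Banach spaces by means of the metric gradient of Golomb and Tapia [6]. His convergence theorem [16, Theorem 5.1] assumes two-sided bounds on $d^2F$ and a bound $\|p_k\|\le B\|\nabla F(x_k)\|$ on the directions. He obtains the latter bound for the Polak–Ribière and Daniel algorithms, but not for that of Fletcher and Reeves. In 2016, Heber et al. [7] proved weak convergence of a different method of conjugate gradient type for linear equations in Banach spaces.

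We improve Stein's theorem in two ways. Theorem 5.1 weakens both the hypothesis on the directions and the hypothesis on $F$. It covers the Fletcher–Reeves coefficient multiplied by any fixed factor in $[0,1)$. Our main result, Theorem 5.3, decides the remaining case of the Fletcher–Reeves algorithm itself. In a uniformly convex space isomorphic to a Hilbert space, the algorithm converges for all strongly convex functionals with Lipschitz differential exactly when the norm comes from an inner product or the dimension is at most two. Corollary 5.1 is a version for convex functionals on all reflexive strictly convex spaces. The norm is never assumed to be smooth.

Related failures are known in other settings. Sato and Iwai [15] observed that a vector transport which increases norms obstructs the Riemannian convergence proof. In 2026, Lucambio Pérez and Prudente [10] gave a nonconvergent Fletcher–Reeves sequence for vector optimization with Wolfe steps, and Liu et al. [9] gave DFP iterates with Wolfe steps that accumulate on a circle. Here there is a single objective and the search is exact, so the failure is due to the norm. Our proof combines the classical idea of averaging a perturbed first integral [14] with theorems of Kakutani and Alexandrov.

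## 2. Conjugate gradient algorithms in Banach spaces

Let $X$ be a real, reflexive, strictly convex Banach space. For $w\in X^*\setminus\{0\}$ let $j(w)$ be the unique unit vector with $w(j(w))=\|w\|$. The metric gradient of a Fréchet differentiable $F:X\to\mathbb R$ is $\nabla F(x)=\|dF(x)\|\,j(dF(x))$. Write $g_k=dF(x_k)$. The algorithms have the form

$$p_0=-\nabla F(x_0),\qquad x_{k+1}=x_k+a_kp_k,\qquad p_{k+1}=-\nabla F(x_{k+1})+b_kp_k, \tag{1}$$

where $a_k>0$ minimizes $F(x_k+ap_k)$. The coefficients considered in [16] are the following.

1. Polak–Ribière: $b_k=(g_{k+1}-g_k)(\nabla F(x_{k+1}))/\|g_k\|^2$.
2. Daniel: $b_k=d^2F(x_{k+1})(p_k,\nabla F(x_{k+1}))/d^2F(x_{k+1})(p_k,p_k)$.
3. Fletcher–Reeves: $b_k=\|g_{k+1}\|^2/\|g_k\|^2$.

Put $u_k=p_k/\|g_k\|^2$. For any choice of $b_k$,

$$g_{k+1}(u_k)=0,\qquad g_k(u_k)=-1. \tag{2}$$

The Fletcher–Reeves recursion becomes

$$u_k=u_{k-1}-j(g_k)/\|g_k\|,\qquad u_{-1}=0. \tag{3}$$

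## 3. Assumptions

Termination with $g_k=0$ counts as convergence. In the convergence proofs we suppose that it does not occur and that the steps $a_k$ exist. We use three conditions on $F$.

**(A1)** The level set $\mathcal C=\{F\le F(x_0)\}$ is bounded and convex, $F$ is convex on $\mathcal C$, and $dF$ is uniformly continuous on $\mathcal C$.

**(A2)** $F$ is convex and bounded below, and $dF$ is Lipschitz on $X$.

**(A3)** There are $m,M>0$ with $m\|h\|^2\le(dF(x+h)-dF(x))(h)\le M\|h\|^2$ for all $x,h\in X$.

Condition (A3) says that $F$ is strongly convex with Lipschitz differential. It implies (A1) and (A2), and it makes every minimizing sequence converge to the unique minimizer. For twice differentiable $F$ it is Stein's condition $m\|h\|^2\le d^2F(x)(h,h)\le M\|h\|^2$, imposed on all of $X$. His condition forces $X$ to be isomorphic to a Hilbert space, since $d^2F(x)$ is an equivalent inner product. When we say that $X$ *is* a Hilbert space, we mean that its given norm comes from an inner product.

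For the directions we use the following condition: there are $B\ge0$ and $0\le\vartheta<1$ such that

$$\|u_{k+1}\|\le\vartheta\|u_k\|+B\,\frac{1+\|g_{k+1}-g_k\|\,\|u_k\|}{\|g_{k+1}\|}\qquad\text{for all }k. \tag{4}$$

The term containing $g_{k+1}-g_k$ is modelled on Property (∗) of [5]. Stein's bound $\|p_k\|\le B\|g_k\|$ implies (4), so Daniel's algorithm satisfies (4) under Stein's assumptions. By the triangle inequality alone, (4) holds with $B=1$ for the Polak–Ribière algorithm and whenever $|b_k|\le\vartheta\|g_{k+1}\|^2/\|g_k\|^2$. The Fletcher–Reeves algorithm satisfies the inequality in (4) with $B=1$ and the excluded value $\vartheta=1$.

## 4. Preliminaries

**Lemma 4.1.** *Under (A1) or (A2), every algorithm (1) satisfies $1/\|u_k\|\le\|g_{k+1}-g_k\|\to0$, and $F(x_k)\to\inf F$ implies $g_k\to0$. Under (A2), $\sum\|u_k\|^{-2}<\infty$.*

*Proof.* The first inequality follows from (2). There are $t_0>0$ and a function $\omega(t)\to0$ as $t\to0$ such that

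$$F(x_k+h)\le F(x_k)+g_k(h)+t\omega(t)\qquad(k\ge1,\ \|h\|=t<t_0).$$

Under (A2) take $t_0=\infty$ and $\omega(t)=Mt$, where $M$ is a Lipschitz constant of $dF$. Under (A1), $dF$ and $F$ are bounded on $\mathcal C$. Since $F(x_k)\le F(x_1)<F(x_0)$, balls of a fixed radius $t_0$ about these $x_k$ lie in $\mathcal C$, and we take the modulus of continuity of $dF$.

The left side is at least $\inf F$. By convexity and (2), it is also at least $F(x_{k+1})+g_{k+1}(h)$. Hence

$$\|g_k\|\le\frac{F(x_k)-\inf F}{t}+\omega(t),\qquad \|g_{k+1}-g_k\|\le\frac{F(x_k)-F(x_{k+1})}{t}+\omega(t).$$

Both limits follow. Under (A2), optimizing $t$ gives $\|g_{k+1}-g_k\|^2\le4M(F(x_k)-F(x_{k+1}))$, which is summable. ∎

The remaining lemmas prepare the counterexample. If $F$ is an increasing function of the norm, then (3) conserves the angular momentum $x_k\wedge u_k$. We add a small convex body to the unit ball so that the momentum is multiplied by a factor greater than one on each revolution about the minimizer. The descent per revolution then decays geometrically, and the iterates never approach the minimizer.

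For the rest of this section, $X$ is uniformly convex, has an equivalent Hilbert norm $\|\cdot\|_H$, is not a Hilbert space, and has dimension at least three. The parallelogram law fails in some three dimensional subspace $Z$. Identify $Z$ and $Z^*$ with $\mathbb R^3$, with its dot product, cross product and Euclidean length $|\cdot|$. Let $D$ be the unit ball of $Z^*$. Since $Z$ is strictly convex, $\partial D$ is a $C^1$ surface. Let $\nu$ be its outer unit normal.

For $L\ne0$, the set $L\times D$ is a convex body in $L^\perp$. Its boundary $\Gamma_L$ is a $C^1$ curve, which we orient counterclockwise about $L$. A point $w\in D$ has $L\times w\in\Gamma_L$ exactly when $w\in\partial D$ and $\nu(w)\cdot L=0$. In that case $\nu(w)$ is tangent to $\Gamma_L$ at $L\times w$.

For $y\in L\times D$, the fibre $G_L(y)=\{w\in D:L\times w=y\}$ is a point or a segment. Let $w_L(y)$ be the point of the fibre at which $w\cdot L$ is largest. For an even function $\psi$, positively homogeneous of degree one and smooth near the fibres over $\Gamma_L$, define

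$$T_\psi(L)=\oint_{\Gamma_L}\nabla\psi(w_L(y))\otimes dy,\qquad V_\psi(L)=\oint_{\Gamma_L}\nabla\psi(w_L(y))\times dy,$$

$$\sigma(L)=\oint_{\Gamma_L}\operatorname{diam}G_L(y)\,|dy|.$$

Here $\nabla\psi$ is the Euclidean gradient. Replacing $L$ by $tL$, $t\neq0$, multiplies all three quantities by $|t|$. Let $\Psi$ be the space of functions $|w|P(w/|w|)$ with $P$ an even polynomial. It has countable dimension, and on the unit sphere it is $C^2$-dense among smooth even functions.

**Lemma 4.2.** *For almost every $L_0$, we have $\sigma(L_0)=0$ and $\sigma(L)=o(|L-L_0|)$, and every $V_\psi$ with $\psi\in\Psi$ is differentiable at $L_0$ with divergence zero.*

*Proof.* The map $w_L$ is $C^1$ in the interior of $L\times D$ and parametrizes $\{w\in\partial D:\nu\cdot L>0\}$. Along the curve $w_L(t\Gamma_L)$, $0<t<1$,

$$\nabla\psi\times dy=\nabla\psi\times(L\times dw)=L\,d\psi-(L\cdot\nabla\psi)\,dw.$$

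Apply Stokes' theorem and let $t\to1$. The function $w_L\cdot L$ is concave and upper semicontinuous, so $w_L(ty)\to w_L(y)$. We obtain

$$V_\psi(L)=\int_{\nu\cdot L>0}(\nabla^2\psi\,L)\times\nu\,dS=\sum_{i,l}L_l\;e_i\times n_{\partial_i\partial_l\psi}(L), \tag{5}$$

where $n_f(L)=\int_{\nu\cdot L>0}f\nu\,dS$ and the integrals are taken on $\partial D$. For $f\ge0$, $n_f(L)$ is a subgradient of the convex function $\Pi_f(L)=\int f\,(\nu\cdot L)_+\,dS$.

Alexandrov's theorem [17, Theorem 14.25] states that, for a finite convex function $\Pi$ on $\mathbb R^3$ and almost every $L_0$, there is a symmetric matrix $H$ such that all subgradients at $L$ equal $\nabla\Pi(L_0)+H(L-L_0)+o(|L-L_0|)$. Write each $f$ as a difference of nonnegative functions and use a countable basis of $\Psi$. Then, for almost every $L_0$, all the fields $n_f$ occurring in (5) are differentiable at $L_0$ with curl zero. At such a point,

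$$\operatorname{div}V_\psi=\sum_{i,l}e_l\cdot(e_i\times n_{\partial_i\partial_l\psi})=0,$$

because $\nabla^2\psi$ is symmetric.

The set $E=\{w\in\partial D:\nu\cdot L=0\}$ has area $\sigma(L)/|L|$. For each Borel set $E'\subset E$, the vector $n_1(L)+\int_{E'}\nu\,dS$ is a subgradient of $\Pi_1$ at $L$. Choose $E'$ with at least a quarter of the area and with all its normals in a quarter circle. This gives $\sigma(L)\le4\sqrt2\,|L|\operatorname{diam}\partial\Pi_1(L)$. Alexandrov's theorem for $\Pi_1$ completes the proof. ∎

For $y\in\mathbb R^3$ let $y^\flat$ be its orthogonal projection on $e_3^\perp=\mathbb R^2$, and let $J$ be rotation through $\pi/2$ in that plane. Define linear maps $\mathsf v$ and $\mathsf A$ on tensors by

$$\mathsf v(q\otimes y)=q\times y,\qquad \mathsf A(q\otimes y)z=\det(z,y^\flat)\,q^\flat\quad(z\in\mathbb R^2).$$

Then $V_\psi=\mathsf v(T_\psi)$ and $\operatorname{tr}\mathsf A(T)=\mathsf v(T)\cdot e_3$.

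**Lemma 4.3.** *After a rotation of coordinates, there are a symmetric convex body $K\subset Z$ with support function $\psi$ smooth off $\mathbb Re_3$, a number $c>0$, and a matrix $A_1$ such that, as $\xi\to0$ in $e_3^\perp$,*

1. *$\sigma(e_3+\xi)=o(|\xi|)$, $\sigma(e_3)=0$, and $T_\psi(e_3+\xi)\to T_\psi(e_3)$;*
2. *$V_\psi(e_3)=ce_3$ and $V_\psi(e_3+\xi)^\flat=A_1\xi+o(|\xi|)$;*
3. *with $A_2=\mathsf A(T_\psi(e_3))$, all eigenvalues of $A_1-cI$ and $A_2-cI$ have negative real part.*

*Proof.* Kakutani's theorem [8] states that a real normed space of dimension three is Euclidean if every two dimensional subspace is the range of a projection of norm one. By duality, some $L\ne0$ does not span the kernel of a norm one projection of $Z^*$. By compactness, the set of such $L$ is open. Choose in it a unit vector $L_0$ as in Lemma 4.2, and rotate so that $L_0=e_3$.

Part 1 then holds for every $\psi$ smooth off the axis. Indeed, parametrize $\Gamma_L$ as $y_L(\theta)$, where $\theta=\arg y^\flat$. As $L\to e_3$, these convex curves converge in $C^1$. Every limit point of $w_L(y_L(\theta))$ lies in $G_{e_3}(y_{e_3}(\theta))$, which is a single point for almost every $\theta$. Dominated convergence applies.

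*Step 1. The map $\psi\mapsto V_\psi(e_3)$ takes $\Psi$ onto $\mathbb R^3$.* Write $w=\gamma+\eta e_3$ with $\gamma=w^\flat$. On $\Gamma_{e_3}$ we have $y=J\gamma$, so

$$V_\psi(e_3)=e_3\oint\nabla\psi\cdot d\gamma-\oint\partial_3\psi\,d\gamma. \tag{6}$$

Suppose that $a\ne0$ is orthogonal to the range. By density, $a\cdot V_\psi(e_3)=0$ also for $\psi=\eta\,\chi(\gamma)$, cut off near the axis, where $\chi$ is any smooth odd function homogeneous of degree zero. For this $\psi$, integration by parts in (6) gives $V_\psi(e_3)=\oint w_{e_3}\,d\chi$.

Both $a\cdot w_{e_3}$ (almost everywhere) and $d\chi/d\theta$ change sign under $\theta\mapsto\theta+\pi$, and $d\chi/d\theta$ is otherwise an arbitrary smooth function. Hence $a\cdot w_{e_3}=0$ almost everywhere on $\Gamma_{e_3}$. The compact convex set $D\cap a^\perp$ therefore has the same projection along $e_3$ as $D$. It follows that $a\cdot e_3\ne0$ and that the projection onto $a^\perp$ along $e_3$ has norm one. This contradicts the choice of $L_0$.

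*Step 2. Some convex $\psi_1\in\Psi$ has $V_{\psi_1}(e_3)=ce_3$ with $c>0$.* Let $\Psi^+$ consist of those $\psi\in\Psi$ for which $\nabla^2\psi(w)$ is positive definite on $w^\perp$ for all $w\ne0$. These functions are convex. By Step 1, their image $W$ under $\psi\mapsto V_\psi(e_3)$ is open and convex.

Suppose that $W$ misses $\mathbb Re_3$. Then there is a nonzero $a\perp e_3$ with $a\cdot V_\psi(e_3)\ge0$ on $\Psi^+$. By approximation, the inequality also holds for the Euclidean norms

$$\psi^{(t)}=\big(|\gamma|^2+(\eta+t\,Ja\cdot\gamma)^2\big)^{1/2}.$$

But (6) gives

$$a\cdot V_{\psi^{(t)}}(e_3)\to\mp\oint\operatorname{sign}(Ja\cdot\gamma)\,d(a\cdot\gamma)=\pm4\,a\cdot\gamma_0\qquad(t\to\pm\infty),$$

where $\gamma_0$ is the point of the curve on the ray through $a$. This is a contradiction. Being open, $W$ contains some $ce_3$ with $c\ne0$. Since $V_\psi(-L)=V_\psi(L)$, replacing $L_0$ by $-L_0$ if necessary makes $c>0$.

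By homogeneity, the derivative of $V_{\psi_1}$ at $e_3$ in the direction $e_3$ is $ce_3$. The divergence vanishes, so the derivative of $\xi\mapsto V_{\psi_1}(e_3+\xi)^\flat$ at $0$ has trace $-c$.

*Step 3. Stabilization.* Let $\psi_0(w)=|w^\flat|$ and $\hat y=y/|y|$. Over $\Gamma_{e_3}$ we have $\nabla\psi_0=-J\hat y$. Integration by parts gives $T_{\psi_0}(e_3)=-\Sigma$, where

$$\Sigma=\int_0^{2\pi}|y|\,\hat y\otimes\hat y\,d\theta$$

is symmetric and positive definite on $\mathbb R^2$. Thus $V_{\psi_0}(e_3)=0$ and $\mathsf A(T_{\psi_0}(e_3))=-\Sigma J$. On $\Gamma_{e_3+\xi}$ we have $dy_3=-\xi\cdot dy$, and therefore

$$V_{\psi_0}(e_3+\xi)^\flat=\oint J\nabla\psi_0\;(\xi\cdot dy)=-J\Sigma\xi+o(|\xi|).$$

Take $\psi=\psi_1+t\psi_0$ with $t>0$. The matrices $J\Sigma$ and $\Sigma J$ have trace zero, so $A_1-cI$ and $A_2-cI$ have traces $-3c$ and $-c$. Their determinants are $t^2\det\Sigma+O(t)$, which is positive for large $t$. ∎

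Fix $K$ and $\psi$, and write $\bar w=w|_Z$ for $w\in X^*$. From now on, the constants $C$ and those implied by $O$ and $\asymp$ depend only on $X$ and the fixed geometric data. In particular they do not depend on $\varepsilon$.

**Lemma 4.4.** *For every small $\varepsilon>0$ there is a norm $N$ on $X$ such that $N^2/2$ satisfies (A3), $N$ is $C^\infty$ off $0$ if $\dim X<\infty$, and the following holds. If $N(x)=1$ and $w=dN(x)$, then some $q\in K$ satisfies*

$$\|x-j(w)-\varepsilon q\|\le\varepsilon^2,\qquad w(q)\ge\psi(\bar w)-\varepsilon. \tag{7}$$

*Consequently $N=(1+O(\varepsilon))\|\cdot\|$ and $\|w\|=1+O(\varepsilon)$.*

*Proof.* Let $N_0$ be the norm with unit ball $\{\|z\|\le1\}+\varepsilon K$. The Moreau regularization

$$N(x)^2=\inf_y\{N_0(y)^2+t^{-1}\|x-y\|_H^2\}+t\|x\|_H^2$$

satisfies (A3) and tends to $N_0^2$ uniformly on bounded sets as $t\to0$. In finite dimensions, average it over rotations against a smooth density concentrated near the identity. This preserves (A3) and gives smoothness off $0$. After scaling we have $(1-\delta)N_0\le N\le N_0$, with $\delta>0$ as small as we wish.

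Write $x/N_0(x)=z+\varepsilon q$ with $\|z\|\le1$ and $q\in K$. Then $w(z+\varepsilon q)\ge1-\delta$, while $\|w\|+\varepsilon\psi(\bar w)=\sup_{N_0\le1}w\le1$. Hence

$$(\|w\|-w(z))+\varepsilon(\psi(\bar w)-w(q))\le\delta.$$

Both terms are nonnegative, and $\|w\|\ge1/2$. For small $\delta$, uniform convexity gives (7). ∎

Consider Fletcher–Reeves iterates for $F=\Phi\circ N$, where $\Phi'>0$ on $(0,\infty)$. Put $r_k=N(x_k)$ and $w_k=dN(x_k)$, and let $q_k$ be given by (7) for $x_k/r_k$. By (3),

$$h_k:=u_k-u_{k-1}=-\frac{j(w_k)}{\Phi'(r_k)\|w_k\|}. \tag{8}$$

Regard $x\wedge u$ as the operator $\zeta\mapsto\zeta(x)u-\zeta(u)x$ from $X^*$ to $X$, and set $\Lambda_k=x_k\wedge u_k=x_{k+1}\wedge u_k$. By (2) and (7),

$$\Lambda_{k-1}w_k=r_ku_{k-1},\qquad \Lambda_k-\Lambda_{k-1}=x_k\wedge h_k=\varepsilon r_k\,(q_k+O(\varepsilon))\wedge h_k. \tag{9}$$

Fix a bounded projection $x\mapsto\bar x$ of $X$ onto $Z$, and write $x^\flat=(\bar x)^\flat$. If $\Lambda=x\wedge u$ has $\ell:=\det(x^\flat,u^\flat)>0$, define $\xi\in\mathbb R^2$ and $\mu(\zeta)\in\mathbb R^2$ by

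$$\bar x\times\bar u=\ell(e_3+\xi),\qquad(\Lambda\zeta)^\flat=\ell\mu(\zeta).$$

Here $\zeta$ ranges over the functionals of norm at most one that vanish on $Z$, and $|\mu|=\sup_\zeta|\mu(\zeta)|$. The quantities $\ell$, $\ell\xi$ and $\ell\mu$ are bounded linear functions of $\Lambda$. Every $z$ in the span of $x$ and $u$ satisfies

$$\bar z_3=-\xi\cdot z^\flat,\qquad\zeta(z)=\det(z^\flat,\mu(\zeta)), \tag{10}$$

as one checks for $z=x$ and $z=u$. If $|\xi|,|\mu|\le1$, it follows that on this plane

$$\|z\|\asymp|z^\flat|,\qquad\|z-\bar z\|\le C|\mu|\,\|z\|,\qquad\text{and hence}\quad\|\Lambda\|\asymp\ell. \tag{11}$$

In the next two lemmas $F=N^2/2$, and the Fletcher–Reeves recursion is continued from any pair $(x_{k_0},u_{k_0})$ with $g_{k_0}(u_{k_0})=-1$ and $\ell_{k_0}>0$. We write $r,\ell,\xi,\mu$ for the values at $k_0$ and put $\kappa=\varepsilon+1/\ell$. The first lemma describes one revolution.

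**Lemma 4.5.** *There is $\rho_0>0$ such that, if $\kappa,|\xi|,|\mu|\le\rho_0$, then the values $r',\ell',\xi',\mu'$ at some index $k_1>k_0$ satisfy*

$$r'\ge(1-C/\ell)\,r, \tag{12}$$

$$\begin{aligned}(\ell'/\ell)(e_3+\xi')&=e_3+\xi+\varepsilon\,\mathsf v(T)+O(\varepsilon\kappa),\\(\ell'/\ell)\,\mu'(\zeta)&=\mu(\zeta)+\varepsilon\,\mathsf A(T)\mu(\zeta)+O(\varepsilon\kappa)\end{aligned} \tag{13}$$

*for a tensor $T$. Moreover, for every $\delta>0$ there is $\tau>0$ such that, if also $\kappa,|\mu|\le\tau$, then some $\xi_*$ with $|\xi_*-\xi|\le\delta$ satisfies*

$$|T-T_\psi(e_3+\xi_*)|\le C\sigma(e_3+\xi_*)+\delta. \tag{14}$$

*Proof.* By (7)–(9),

$$h_k=-r_k^{-2}(x_k+O(\varepsilon r_k)),\qquad\|\Lambda_k-\Lambda_{k-1}\|\le C\varepsilon. \tag{15}$$

For $k-k_0\le\ell/\sqrt\varepsilon$ we therefore have $\ell_k\asymp\ell$ and $|\xi_k|,|\mu_k|\le1$. In particular $x_{k+1}\ne0$, so the algorithm does not terminate. By (9), (11) and $\Lambda_{k-1}=x_k\wedge u_{k-1}$, we have $r_k\|u_{k-1}\|\asymp\ell$. Also $\|h_k\|\asymp1/r_k$ and

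$$\det(u_{k-1}^\flat,h_k^\flat)=r_k^{-2}(\ell_{k-1}+O(\varepsilon\ell))\asymp\ell/r_k^2. \tag{16}$$

Thus the argument $\theta_k$ of $u_k^\flat$ increases at each step by an amount $\asymp1/\ell$. Let $k_1$ be the first index with $\theta_{k_1}\ge\theta_{k_0}+2\pi$. Then $k_1-k_0\asymp\ell$, and $\Lambda_k=\Lambda_{k_0}+O(\varepsilon\ell)$ for $k_0\le k\le k_1$.

Write $x_{k+1}=x_k+\lambda_ku_k$ with $\lambda_k>0$. Since $\ell_k>0$, the argument $\varphi_k$ of $x_k^\flat$ can be chosen in $(\theta_k-\pi,\theta_k)$. Then $\varphi_k<\varphi_{k+1}<\theta_k$ and $\varphi_{k_1}-\varphi_{k_0}\le4\pi$. Convexity and (2) give

$$\tfrac12(r_k^2-r_{k+1}^2)\le\lambda_k=\det(x_k^\flat,x_{k+1}^\flat)/\ell_k\le Cr^2(\varphi_{k+1}-\varphi_k)/\ell.$$

Summation proves (12).

Put $y_k=r\bar u_k/\ell$ and

$$T=\sum_{k_0<k\le k_1}q_k\otimes(y_k-y_{k-1}).$$

Summing (9) and using (12), we get

$$\Lambda_{k_1}-\Lambda_{k_0}=\varepsilon r\sum q_k\wedge h_k+O(\varepsilon\kappa\ell).$$

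This gives the first line of (13). For the second, note that $\zeta(q_k)=0$, so $(q_k\wedge h_k)\zeta=-\zeta(h_k)q_k$. By (10) and (15), $-\zeta(h_k)=\det(\mu(\zeta),h_k^\flat)+O(\varepsilon\|h_k\|)$, as required.

Suppose that the last assertion fails for some $\delta$. Then it fails along a sequence of revolutions with $\kappa\to0$, $|\mu|\to0$ and $\xi\to\xi_*$. Put $L=e_3+\xi_*$. Choose any index $k\in(k_0,k_1]$ in each revolution, and let $(y,w,q,z)$ be a limit point of $(y_k,\bar w_k,q_k,\bar x_k/r_k)$. By (7) and (9)–(12),

$$w\in D,\quad\|z\|=1,\quad w\cdot z=1,\quad L\cdot z=0,\quad y=L\times w,\quad q\in K,\quad w\cdot q=\psi(w).$$

For $y=L\times w$ we have used the identity $(\bar x\times\bar u)\times\bar w=(\bar w\cdot\bar x)\bar u-(\bar w\cdot\bar u)\bar x$.

Thus $z$ is an outer normal of $D$ at $w$ and is orthogonal to $L$. Hence $y\in\Gamma_L$, $w\in G_L(y)$, and $z$ is tangent to $\Gamma_L$ at $y$. If $\rho_0$ is small, the fibres over $\Gamma_L$ stay a fixed distance from the axis. So $q=\nabla\psi(w)$ and

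$$|q-\nabla\psi(w_L(y))|\le C\operatorname{diam}G_L(y). \tag{17}$$

Parametrize the polygon with vertices $y_k$ by $\theta=\arg y^\flat$ modulo $2\pi$, discarding an overlap of length $O(1/\ell)$. By (15), the direction of its $k$th edge tends to that of $-z$. By (16), the projected edges are uniformly transversal to the rays from the origin. Hence the derivatives of the polygons with respect to $\theta$ are bounded and converge almost everywhere to $y_L'(\theta)$. Fatou's lemma and (17) give $\limsup|T-T_\psi(L)|\le C\sigma(L)$, a contradiction. ∎

**Lemma 4.6.** *There are norms $|\cdot|_1,|\cdot|_2$ on $\mathbb R^2$ and positive numbers $R,\rho,\tau,\varepsilon_0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\Lambda_{k_0}$ belongs to*

$$\mathcal R=\Big\{\ell>R,\ \ |\xi|_1<\rho,\ \ \sup_\zeta|\mu(\zeta)|_2<\tau\Big\},$$

*then $r_k\ge c_\varepsilon r_{k_0}$ for all $k\ge k_0$, where $c_\varepsilon>0$ does not depend on the initial pair.*

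*Proof.* By Lemma 4.3(3) and Lyapunov's theorem, there are Euclidean norms $|\cdot|_i$ and $\alpha>0$ such that, for small $\varepsilon$,

$$|z+\varepsilon(A_i-cI)z|_i\le(1-2\alpha\varepsilon)|z|_i\qquad(i=1,2).$$

Let $0<\beta<1$. First choose $\rho$ small by Lemma 4.3(1), (2). Then choose $\tau$ small by (14) with $\delta=\beta\rho$. Finally choose $R$ and $\varepsilon_0$ so that $\kappa\le\beta\min(\rho,\tau)$. In this way we ensure that on $\mathcal R$

$$T=T_\psi(e_3)+O(\beta),\qquad\mathsf v(T)^\flat=A_1\xi+O(\beta\rho).$$

Now (13) gives

$$\begin{aligned}\ell'/\ell&=1+\varepsilon(c+O(\beta)),\\ \xi'&=\xi+\varepsilon(A_1-cI)\xi+O(\varepsilon\beta\rho),\\ \mu'(\zeta)&=\mu(\zeta)+\varepsilon(A_2-cI)\mu(\zeta)+O(\varepsilon\beta\tau).\end{aligned}$$

The constants do not depend on $\beta$. For a small fixed $\beta$ we conclude that $\ell'\ge(1+c\varepsilon/2)\ell$, $|\xi'|_1\le(1-\alpha\varepsilon)\rho$ and $|\mu'(\zeta)|_2\le(1-\alpha\varepsilon)\tau$.

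Hence $\Lambda_{k_1}\in\mathcal R$, and the argument can be repeated indefinitely. We may take $R\ge2C$, with $C$ as in (12). Since $r_k$ decreases, the assertion holds with

$$c_\varepsilon=\prod_{i\ge0}\big(1-CR^{-1}(1+c\varepsilon/2)^{-i}\big)>0.\qquad∎$$

## 5. Convergence of conjugate gradient algorithms

We return to a general reflexive strictly convex space $X$.

**Theorem 5.1.** *Let $F$ satisfy (A1), and let an algorithm (1) satisfy (4). Then $F(x_k)\to\inf F$ and $dF(x_k)\to0$. If $F$ is strongly convex on $\mathcal C$, then $x_k$ converges to the unique minimizer.*

*Proof.* By convexity, $F(x_k)-\inf F\le\|g_k\|\operatorname{diam}\mathcal C$. If the decreasing sequence $F(x_k)$ does not tend to $\inf F$, then $\inf\|g_k\|>0$. Lemma 4.1 and (4) then give

$$\|u_{k+1}\|\le\tfrac12(1+\vartheta)\|u_k\|+\text{const}$$

for large $k$, so $u_k$ is bounded. But $\|u_k\|\to\infty$ by Lemma 4.1. Thus $F(x_k)\to\inf F$, and the same lemma gives $g_k\to0$. Under strong convexity, minimizing sequences converge. ∎

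**Remark.** This contains [16, Theorem 5.1] when Stein's convex set is the initial level set. His conclusion $p_k\to0$ is then immediate from his bound on $p_k$.

The Hilbert space case of the next theorem is due to Zoutendijk [18]. In the plane we replace the Pythagorean theorem by an estimate for the antinorm, for which see [11].

**Theorem 5.2.** *Let $X$ be a Hilbert space or a strictly convex space of dimension at most two. Under (A2), the Fletcher–Reeves algorithm satisfies $\liminf\|g_k\|=0$. Under (A3), $x_k$ converges to the minimizer.*

*Proof.* In dimension one the algorithm terminates after one step. Otherwise suppose that $\inf\|g_k\|>0$. It suffices to prove $\|u_k\|^2=O(k)$, since this contradicts Lemma 4.1. In this proof constants may depend on the sequence.

In a Hilbert space, (2) and (3) give $\|u_k\|^2=\|u_{k-1}\|^2+\|g_k\|^{-2}$, and the estimate follows.

Let $X=\mathbb R^2$. Put $v_k=j(g_k)$ and $\|u\|_a=\max_{\|z\|\le1}\det(z,u)$. Lemma 4.1 and the uniform continuity of $j$ away from $0$ give $v_{k+1}-v_k\to0$. By (2), the functional $\det(\cdot,u_k)$ is a multiple of $g_{k+1}$, so $\det(v_{k+1},u_k)=\pm\|u_k\|_a$. Moreover,

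$$\det(v_{k+1},u_k)-\det(v_k,u_{k-1})=\det(v_{k+1}-v_k,u_k)=o(\|u_k\|).$$

The sign is therefore eventually constant, and we choose the orientation to make it positive. For large $k$ we then have

$$\|u_{k-1}\|_a=\det(v_k,u_k)\le\|u_k\|_a=\det(v_{k+1},u_k)\le\|u_{k-1}\|_a+\frac{\det(v_k,v_{k+1})}{\|g_k\|}. \tag{18}$$

Choose arguments $\varphi_k$ of $v_k$ and $\theta_k$ of $u_k$ whose increments tend to zero. By (18), $\varphi_k$ is eventually nondecreasing, and

$$\|u_k\|_a-\|u_{k-1}\|_a\le C(\varphi_{k+1}-\varphi_k).$$

Since $\det(v_k,u_k)>0$, the difference $\theta_k-\varphi_k$ eventually remains in one interval of length $\pi$. Also $|\theta_k-\theta_{k-1}|\le C/\|u_k\|$ by (3). Summing, and using the Cauchy–Schwarz inequality and Lemma 4.1, we get

$$\|u_k\|\le C\Big(1+\sum_{i\le k}\|u_i\|^{-1}\Big)=O(\sqrt k).$$

Finally, under (A3) we have $F(x_k)-\min F\le\|g_k\|^2/(2m)$. Since $F(x_k)$ decreases, $x_k$ is a minimizing sequence. ∎

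**Theorem 5.3.** *Let $X$ be uniformly convex and isomorphic to a Hilbert space. The following are equivalent.*

(a) *$X$ is a Hilbert space or $\dim X\le2$.*

(b) *For every $F$ satisfying (A3) and every $x_0$, the Fletcher–Reeves iterates converge to the minimizer of $F$.*

*If (a) fails, there are an $F$ satisfying (A3) and a nonempty open set of starting points for which*

$$\inf_k\|dF(x_k)\|>0\qquad\text{and}\qquad\inf_kF(x_k)>\min F.$$

*If also $\dim X<\infty$, then $F$ can be taken of class $C^\infty$.*

*Proof.* Theorem 5.2 shows that (a) implies (b). Suppose that (a) fails. We construct $F$ so that the algorithm, started with $p_0=-\nabla F(x_0)$, enters the set $\mathcal R$ of Lemma 4.6.

We use the regularized maximum

$$\operatorname{max}_\delta(t,t')=\tfrac12\big(t+t'+\chi(t-t')\big),$$

where $\chi$ is smooth, even and convex, with $\chi(t)=|t|$ for $|t|\ge\delta$. It is at least $\max(t,t')$, with equality when $|t-t'|\ge\delta$. If $F_1,F_2$ satisfy (A3) and $F_1\ge F_2+\delta$ outside a bounded set, then $\max_\delta(F_1,F_2)$ satisfies (A3). Strong convexity is preserved because $\max_\delta$ is convex, nondecreasing in each variable, and commutes with adding the same function to both arguments. The differential is Lipschitz on bounded sets and equals $dF_1$ outside a bounded set.

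*Step 1. The first iteration.* Let $N$ be as in Lemma 4.4, with $\varepsilon$ so small that $N$ and $\|\cdot\|$ agree within a factor $1.1$. For $s>1$, choose $x_1$ and $z$ in $e_3^\perp\subset Z$ with

$$N(x_1)=s,\qquad\|z\|=1,\qquad dN(x_1)(z)=0,\qquad\det(x_1,z)>0.$$

Since $N\ge s$ on the line $x_1+\mathbb Rz$, we have $\det(x_1,z)\ge c_0s$, with $c_0>0$ independent of $s$ and $\varepsilon$. Fix $s>\max(1,20R/c_0)$.

Choose a smooth $\Phi$ on $[0,\infty)$ with $\Phi(r)=r^2/2$ on $[0,1]$, with $\Phi'\le2$ on $[0,7s]$, and with $\Phi''$ between two positive constants. For suitable $c_1,c_2>0$, the functions $\Phi-c_1r^2$ and $c_2r^2-\Phi$ are convex and nondecreasing. Hence $F_1=\Phi\circ N$ satisfies (A3).

Let $z^*\in X^*$ satisfy $\|z^*\|=z^*(z)=1$, and put

$$x_0=x_1-5sz,\qquad F_2(x)=-10(z^*(x)+2s)+\delta\|x-x_0\|_H^2,\qquad F=\operatorname{max}_1(F_1,F_2).$$

For small $\delta>0$, we have $F_2\le-8s$ on $\{N\le s\}$, and $F_1-F_2\to\infty$ at infinity. Also $F_2(x_0)\ge19s$ and $F_1(x_0)\le14s$. Thus $F$ satisfies (A3), equals $F_2$ near $x_0$, and equals $F_1$ near $\{N\le s\}$. Its minimizer is $0$.

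Start the algorithm at $x_0$. Then $g_0=-10z^*$ and $u_0=z/10$. The first line search ends at $x_1$, because $dF(x_1)(z)=0$. Hence $\ell_0>2R$, $\xi_0=0$ and $\mu_0=0$. Since $F\ge F_1$, all later iterates lie in $\{N\le s\}$.

*Step 2. Entry into $\{N<1\}$.* By (8) and (9), $\|\Lambda_k-\Lambda_{k-1}\|\le Cs\varepsilon$ for $k\ge1$. For small $\varepsilon$, therefore, $\Lambda_k\in\mathcal R$ for all $k\le\varepsilon^{-1/2}$. We claim that, for small $\varepsilon$, one of these indices has $r_k<1$.

Suppose that this fails along a sequence $\varepsilon\to0$. By (9), $\|u_k\|\le C_1s$ for $k\le\varepsilon^{-1/2}-1$. Fix an integer $n>5C_1s$. Since $r_k$ decreases within $[1,s]$, there is a block of $n+1$ consecutive positive indices in this range on which $r_k$ varies by $o(1)$.

Exact line search gives $N((x_k+x_{k+1})/2)\ge r_{k+1}$. Since $N=(1+O(\varepsilon))\|\cdot\|$, uniform convexity shows that $x_k$ varies by $o(1)$ on the block. By (7), so does $j(w_k)$. As $1\le\Phi'(r_k)\le2$, the sum of the $n$ increments (8) on the block has norm at least $n/2-o(1)>2C_1s$. This contradicts the bound on $u_k$.

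*Step 3. Conclusion.* Fix a small $\varepsilon\le\varepsilon_0$ and an index $k_0$ with $0<r_{k_0}<1$ and $\Lambda_{k_0}\in\mathcal R$. The map $j$ is continuous by uniform convexity, and line minimizers depend continuously on the data by (A3). These conditions therefore persist, with $r_{k_0}$ bounded below, for all starting points in a neighbourhood of $x_0$.

From $k_0$ on, the iterates lie in $\{N<1\}$, where $F=N^2/2$. By Lemma 4.6 there is $r_*>0$ such that $N(x_k)\ge r_*$ for all $k$ and all these starting points. The two asserted inequalities follow from (A3).

If $\dim X<\infty$, then $F$ is $C^\infty$ off $0$. Replace it by $\max_{\delta'/2}\big(F,\delta'(1+\|x\|_H^2)\big)$. For small $\delta'>0$, this function is $C^\infty$, satisfies (A3), has minimizer $0$, and equals $F$ on $\{N\ge r_*/2\}$. The iterates are unchanged, since they are determined by (2) and (3). ∎

**Corollary 5.1.** *Let $X$ be reflexive and strictly convex. The Fletcher–Reeves algorithm gives $\liminf\|dF(x_k)\|=0$ for all $F$ satisfying (A2) and all $x_0$ if and only if $X$ is a Hilbert space or $\dim X\le2$. Otherwise it fails from an open set of starting points, for a $C^\infty$ functional which satisfies (A2) and attains its minimum.*

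*Proof.* One direction is Theorem 5.2. For the other, choose a three dimensional non-Euclidean subspace $E\subset X^*$, and define $Q:X\to E^*$ by $(Qx)(w)=w(x)$. By reflexivity and the Hahn–Banach theorem, $Q$ maps the closed unit ball onto the closed unit ball. A segment in the unit sphere of $E^*$ would lift to a segment in that of $X$, so $E^*$ is strictly convex.

Let $f$ be the $C^\infty$ function on $E^*$ given by Theorem 5.3, and put $F=f\circ Q$. Then $dF(x)=df(Qx)\in E$, with the same norm. For $w\in E\setminus\{0\}$, $Qj(w)$ is the unit vector of $E^*$ that norms $w$. Hence $Q$ takes the Fletcher–Reeves iterates of $F$ to those of $f$. ∎

**Remark.** In every space for which (a) fails, Corollary 5.1 exhibits nonconvergence with $\vartheta=1$ in (4). Theorem 5.3 shows that the restriction $\vartheta<1$ in Theorem 5.1 is sharp even under (A3). In finite dimensions the counterexample meets all of Stein's hypotheses on $X$ and $F$. In infinite dimensions the strongly convex counterexample has a Lipschitz differential, but we do not claim that it is twice differentiable. Nor do we claim that $p_k\to0$ in Theorem 5.2.

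## 6. Examples

Let $1<p<\infty$. On $\ell_p^n$, Theorem 5.3 shows that the Fletcher–Reeves algorithm converges for all $C^\infty$ functions satisfying Stein's bounds on $d^2F$ everywhere if and only if $p=2$ or $n\le2$.

Let $X=W_0^{1,p}(-1,1)$ with norm $\|y'\|_{L^p}$ and $p\ne2$. This space is not isomorphic to a Hilbert space, so no functional on it satisfies Stein's bounds. However, for $f\in X^*$ the functional

$$F(y)=\frac1p\int_{-1}^1|y'(t)|^p\,dt-f(y)$$

satisfies (A1). Its minimizing sequences converge weakly to the unique minimizer, and their norms converge to its norm, so they converge strongly by uniform convexity. By Theorem 5.1, the Polak–Ribière algorithm converges in norm for this functional. So does the Fletcher–Reeves algorithm with its coefficient multiplied by any fixed $\vartheta\in[0,1)$. By Corollary 5.1, the unmodified Fletcher–Reeves algorithm fails for some smooth convex functional on the same space.
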